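# The complexity of the buyer's price of an American contingent claim under transaction costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Without frictions, the buyer's price of an American contingent claim on a scenario tree is the value of a linear program. Proportional transaction costs make the problem nonconvex. We study its complexity in the $K$-period Cox–Ross–Rubinstein model with one stock, zero interest, fixed volatility and a cash payoff tabulated over the nodes. If the cost rate is $O(K^{-1/2})$, which is Leland's scaling, the price can be computed exactly in polynomial time. If the rate is at least $K^{-1/2+\varepsilon}$ and bounded away from one, comparing the price with a given number is PSPACE-complete. This includes every constant rate, for which the standard backward recursion, previously described as polynomial, can generate $2^{\Omega(\sqrt K)}$ linear pieces. On explicitly listed scenario trees the problem is polynomial for one stock and NP-complete for two. The hardness results concern exact prices and specially constructed payoffs.

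## 1 Introduction

The holder of an *American contingent claim* (ACC) with payoff process $X=(X_k)_{k=0}^K$ selects one stage $k$ and collects $X_k$. The *buyer's price* is the largest debt that the holder can be sure to repay by trading and exercising. Since the claim is exercised only once, this price is the value of a mixed-integer program.

Pennanen and King [11] found that in a frictionless market the integrality constraints can be dropped; see also Camcı and Pınar [4]. They proposed optimization as a way of computing prices in markets with frictions too. Under transaction costs the seller's problem remains convex; see Chalasani and Jha [5] and Bouchard and Temam [1]. The buyer's relaxation, however, is no longer exact, as shown by Pınar and Camcı [12] and Roux and Zastawniak [14].

Tokarz and Zastawniak [15] gave algorithms for binary trees with small costs. Roux and Zastawniak [13] gave a backward recursion over piecewise linear functions for costs of any size. The preprint of [13], and later [16, Section 4.3], state that its running time on a recombining tree is polynomial in $K$. For the seller, the functions are convex and have $O(K)$ pieces. For the buyer they are not convex, and we know of no earlier proof of a polynomial bound or of a hardness result.

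In this paper, we show that the answer is governed by the number $D$ of price levels that fit inside the bid–ask spread. In the binomial model with one stock and zero interest, the buyer's recursion produces at most $K^{O((D+1)^2)}$ pieces, whatever the payoff. On the other hand, a suitable payoff makes it evaluate a quantified Boolean formula, provided that $D$ and $K/D$ exceed a polynomial in the size of the formula.

With fixed volatility and cost rate $\lambda$, the number $D+1$ is of order $1+\lambda\sqrt K$. The boundary between polynomial time and PSPACE-completeness therefore lies at the exponent $\lambda\approx K^{-1/2}$. This is the scaling under which Leland [10], Boyle and Vorst [2] and Kusuoka [9] obtained nontrivial limits of hedging costs. For a constant cost rate, no algorithm computes the buyer's price in polynomial time unless P = PSPACE.

Hardness results are known for path-dependent options [6] and for nested compound options [3]. Our claims are ordinary path-independent ACCs. The closest work in method is that of Fearnley, Ibsen-Jensen and Savani [7], who proved that one-clock priced timed games are PSPACE-hard, and polynomial on trees. We share their plan of spreading truth assignments along one real variable, measuring values against a reference line, and moving truth values along lines of chosen slope. They can choose the graph and the slopes, and can take the maximum of any two value functions. Here the graph and slopes are prescribed, and exercise only takes a maximum with a two-piece function, so a different construction is needed.

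Section 2 sets up the model and the recursion. Sections 3 and 4 prove the upper and lower bounds, and Section 5 combines them. Section 6 treats the scenario trees of [11]. Section 7 discusses approximation and the limits of the results.

## 2 Preliminaries

The *nodes* of the lattice are the pairs $n=(k,j)$ with *stage* $k\in\{0,\dots,K\}$ and *height* $j$, where $|j|\le k$ and $j\equiv k \pmod 2$. The root is labeled $0$, the children of $n$ are $n^\pm=(k+1,j\pm1)$, and $N$ is the number of nodes. Every path has positive probability.

The bond has price 1. At height $j$ the stock has mid price $u^j$, and its bid and ask prices are
$$b_j=(1-\lambda)u^j,\qquad a_j=(1+\lambda)u^j ,$$
where $u\in(1,2]$ and $\lambda\in(0,1)$ are rational. Liquidating $y$ shares yields $W_j(y)=\min\{b_jy,a_jy\}$. We let $D\ge0$ be the largest integer with $b_D<a_0$, so that
$$b_{j+D}<a_j\le b_{j+D+1}\quad\text{for all } j. \tag{1}$$

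An ACC is given by a table of rational numbers $X_n\ge0$. Write $j_k$ for the height at stage $k$, and $x_k,y_k$ for the holdings of cash and stock. The buyer's price $\pi(X)$ is the optimum value of
$$
\begin{aligned}
\text{maximize}\quad &V\\
\text{subject to}\quad &x_{-1}=-V,\quad y_{-1}=0,\quad x_K\ge0,\quad y_K=0,\\
&x_k-x_{k-1}\le X_ke_k+W_{j_k}(y_{k-1}-y_k),\quad k=0,\dots,K,\\
&\textstyle\sum_k e_k=1,\quad e_k\in\{0,1\},\quad x,y,e\text{ adapted.}
\end{aligned}\tag{BP}
$$
Strategies may depend on the whole path. Since $X\ge0$, allowing $\sum_ke_k\le1$ would give the same value. Running times refer to binary input.

Define the selling, buying and trading operators
$$R_jf(y)=\sup_{y'\le y}\{f(y')+b_j(y-y')\},\qquad L_jf(y)=\sup_{y'\ge y}\{f(y')-a_j(y'-y)\},$$
$$T_jf=L_jR_jf=\max\{R_jf,L_jf\}.$$
The function $R_jf$ is the least majorant of $f$ with slopes at least $b_j$, and $L_jf$ is the least majorant with slopes at most $a_j$. Set $v_n=X_n+W_j$ at stage $K$, and at earlier stages
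$$w_n=\min\{v_{n^+},v_{n^-}\},\qquad v_n=\max\{X_n+W_j,\;T_jw_n\}. \tag{2}$$
Up to sign, this is the buyer's algorithm of [13].

Since $T_j\min\{W_{j+1},W_{j-1}\}=W_j$, nothing is gained by trading after exercise. Backward induction then shows that a buyer who arrives at $n$ with the portfolio $(x,y)$ and an unexercised claim can end up solvent if and only if $x+v_n(y)\ge0$. Thus $\pi(X)=v_0(0)$. The same induction gives
$$\min X+W_j\le v_n\le\max X+W_j. \tag{3}$$

Let $f$ be piecewise linear and $R_jf$ finite. Then $R_jf(y)-b_jy$ is the running maximum of $f(y)-b_jy$. We call the components of the open set $\{R_jf>f\}$ *shadows*. Each shadow has a finite left endpoint, its *source*. The source is a kink of $f$, with left slope at least $b_j$ and right slope below $b_j$. On the shadow, $R_jf$ is the line of slope $b_j$ through the graph of $f$ at the source. Shadows of $L_j$ are defined symmetrically. A kink is *convex* if the slope increases there.

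It will be convenient to run (2) with payoffs in $\mathbb Q\cup\{\pm\infty\}$. For the next two lemmas, multiply prices and payoffs by a common denominator, so that all bids, asks and finite payoffs are integers of absolute value at most $Z$, with $Z\ge2$. Let $\Delta$ be the product of all positive differences among the bids and asks. Both $Z$ and $\Delta$ have polynomially many digits.

**Lemma 1** *Each function arising in (2) is identically $+\infty$, identically $-\infty$, or continuous and piecewise linear. In the last case its slopes are bids or asks, its intercepts lie in $[-Z,Z]\cap\Delta^{-2K}\mathbb Z$, and its kinks lie in $Y=[-2Z,2Z]\cap\Delta^{-2K-1}\mathbb Z$. For finite payoffs, $\pi(X)$ can be computed in polynomial space.*

**Proof.** Maxima and minima create no new lines. If $R_jf$ is finite, each of its new lines passes through the crossing of two old lines with slopes $s_1\ge b_j>s_2$. Its intercept is a convex combination of theirs, with weights in $(s_1-s_2)^{-1}\mathbb Z$. If $R_jf$ is not finite, it is identically infinite. The same holds for $L_j$. At most $2K$ such operations are composed along a path. This proves the claim on intercepts, and the claim on kinks follows.

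For $y\in Y$, the supremum defining $T_jw_n(y)$ is attained at $y$ or at a kink of $w_n$, hence in $Y$. So $v_0(0)$ can be evaluated by a depth-first search of depth $K$ that runs through $Y$ at each level. $\square$

**Lemma 2** *Suppose that $X$ takes values in $\mathbb Q\cup\{\pm\infty\}$ and $v_0$ is finite. Replacing $+\infty$ by $M=(5Z^2)^{K+2}$ and $-\infty$ by $-G=-3^{K+1}M$ does not change $v_0$ on $[0,3]$.*

**Proof.** Start from $y\in[0,3]$ and $x=-v_0(y)$, so that $|x|,|y|\le3Z^2$. We construct a strategy that maintains $x+v_n(y)\ge0$ for the original payoffs.

Suppose that on arrival at $n$ we have $|x|,|y|\le B$, where $B\ge3Z^2$. Exercise if $x+X_n+W_j(y)\ge0$. Otherwise trade as follows.

- If $w_n=+\infty$, keep the portfolio.
- If $T_jw_n$ is finite, trade to a maximizer, which is $y$ or a point of $Y$.
- If $w_n$ is finite and $T_jw_n=+\infty$, then the leftmost slope of $w_n$ is at most $b_j-1$, or its rightmost slope is at least $a_j+1$. Trade to $y'=-3ZB$ or $y'=3ZB$, respectively. The new cash $x'$ satisfies $x'+w_n(y')\ge-B-Z+3ZB-ZB\ge0$.

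In each case the new holdings are bounded by $5Z^2B$. Hence $|x+W_j(y)|\le M$ at exercise, and the strategy is feasible for the new payoffs. So $v_0(y)$ does not decrease.

If $v_0(y)$ increased, an optimal strategy for the new payoffs would exercise at a node with payoff $-G$. Let $\tau$ be its exercise time and $Q$ the martingale measure of the mid price. Every path has $Q$-probability at least $3^{-K}$, so $E^QX_\tau\le M-3^{-K}G=-2M$. On the other hand, wealth valued at the mid price, net of the payoff, is a $Q$-supermartingale. It starts at no more than $3Z^2+3Z\le M$, so terminal solvency gives $E^QX_\tau\ge-M$, a contradiction. $\square$

Replacing $X$ next by $(X+G)/(M+G)$ gives payoffs in $[0,1]$. It turns $v_0(y)$ into $[v_0((M+G)y)+G]/(M+G)$.

## 3 Narrow spreads

A minimum can add together the numbers of convex kinks of two functions, so the obvious bound on the number of pieces is exponential in $K$. We show that every convex kink can be reached from an exercise boundary by a short sequence of moves to endpoints of shadows.

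**Theorem 3** *Let $K\ge2$ and $d=D+1$. For every finite payoff, each $v_n$ has at most $K^{O(d^2)}$ linear pieces. The recursion (2) computes $\pi(X)$ in time $K^{O(d^2)}$ times a polynomial in the input size.*

**Proof.** The slopes of $T_jw_n$ lie in $[b_j,a_j]$. Hence $X_n+W_j-T_jw_n$ is nondecreasing on $\mathbb R_-$ and nonincreasing on $\mathbb R_+$, and the set $E_n$ where it is positive is an open interval.

Let $P_0$ consist of the finite endpoints of the sets $E_n$. Consider all shadows of the operations $w_n\mapsto R_jw_n$ and $R_jw_n\mapsto T_jw_n$, at all nodes. Obtain $P_{r+1}$ from $P_r$ by adding the finite endpoints of every shadow whose closure meets $P_r$. Then $|P_r|\le2N(8N+1)^r$.

We claim that every convex kink of every $v_n$ lies in $P_{\bar r}$, where $\bar r=2d^2+d+1$. This suffices. Between consecutive convex kinks $v_n$ is concave, with $O(d)$ possible slopes. Each operation in (2) is a linear scan of the pieces, and Lemma 1 bounds the size of the numbers.

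Suppose that $y^*\notin P_{\bar r}$ is a convex kink of $v_n$. For $r\le\bar r$, let $I_r$ be the component of $\mathbb R\setminus P_r$ containing $y^*$. These open intervals shrink as $r$ grows. By the definition of $P_r$,

$(*)$ a shadow that meets $I_r$, $r\ge1$, either contains $I_r$ or has its closure in $I_{r-1}$.

*Unwinding the recursion.* Form the sequence
$$v_n,\quad T_jw_n,\quad R_jw_n,\quad w_n,\quad v_{n'},\quad\dots$$
where $n'$ is a child with $v_{n'}(y^*)=w_n(y^*)$, and continue in the same way to stage $K$. Choose $s$ strictly between the one-sided slopes of $v_n$ at $y^*$. Subtract $v_n(y^*)+s(y-y^*)$ from every term, and call the resulting functions $f_0,f_1,\dots$.

The numbers $f_t(y^*)$ are nonincreasing in $t$ and start at zero. We show that every $f_t$ is positive somewhere in $I_0$ on each side of $y^*$. Then no $f_t$ is concave on $I_0$, which is absurd since the last one is concave.

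Call a height $j$ *active* if $b_j<s<a_j$. By (1), at most $d$ heights are active. We maintain an integer $\rho$ and two lists. The *left list* consists of points $(y_0,z_0),\dots,(y_m,z_m)$ and *labels* $p_1<\dots<p_m$, each of the form $s-b_j$ with $j$ active. It satisfies
$$y_i\in I_{\rho-i},\quad y_i<y^*,\quad z_0>0,\quad z_i-z_{i-1}\ge p_i(y_{i-1}-y_i)^+,\quad f_t(y_m)\ge z_m. \tag{4}$$
The *right list* satisfies the mirror image of (4), with the same $\rho$ and labels of the form $a_j-s$. Both have $m\le d$. We will check below that $\rho\ge d+1$ throughout, so the lists provide the required positive values.

Initially $\rho=\bar r$, and each list consists of one point on the graph of $f_0$ close to $y^*$. There are four kinds of step from $f_t$ to $f_{t+1}$.

*Exercise step.* The interval $E_n$ of the current node contains $I_0$ or misses it. In the first case $f_t$ would be concave on $I_0$, which the lists rule out. So $f_{t+1}=f_t$ on $I_0$, and we keep the lists. The function $f_{t+1}$ has slopes of both signs, so the height of this node is active.

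*Minimum step.* Here $f_{t+1}\ge f_t$, and we keep the lists.

*Selling step.* Here, with $p=s-b_j>0$,
$$f_t(y)=\max_{y'\le y}\{f_{t+1}(y')-p(y-y')\}.$$
For the last point of the right list, the maximizer lies to the right of $y^*$, since otherwise $f_t(y^*)>0$. Move that point horizontally to the maximizer. This is a move towards $y^*$, so it preserves the conditions on the right list.

In the left list, let $i$ be the largest index with $p_i<p$, or $i=0$ if there is none. Summing the inequalities in (4) gives $z_m-z_i\ge p(y_i-y_m)^+$. Since $f_t$ has slopes at least $-p$, the point $\tilde y=\max\{y_i,y_m\}\in I_{\rho-i}$ satisfies $f_t(\tilde y)\ge z_i$.

Let $y'$ be the source of the shadow containing $\tilde y$, or $y'=\tilde y$ if there is no such shadow. Then
$$z':=f_{t+1}(y')=f_t(\tilde y)+p(\tilde y-y')\ge z_i+p(y_i-y')^+ .$$
Delete the entries after the $i$th, and append $(y',z')$ with label $p$. It remains to locate $y'$.

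- If $\tilde y$ and $y^*$ are not in a common shadow, then $y'\in I_{\rho-i-1}$ by $(*)$, and (4) holds.
- If they are, call the step a *jump*. The function $f_t$ decreases on this shadow and $f_t(y^*)\le0$. So the shadow does not contain the last point of the old right list. That point and $\tilde y$ both lie in $I_{\rho-d}$, so $(*)$ gives $y'\in I_{\rho-d-1}$. Replacing $\rho$ by $\rho-d$ restores (4).

*Buying step.* This is the mirror image of the selling step.

*Counting the jumps.* Suppose that selling step $t$ is a jump with label $p$, and that it appends $(y',z')$. Then
$$z'-p(y^*-y')=f_t(y^*)>f_{t+1}(y^*). \tag{5}$$
Suppose that a later selling step has a label at most $p$, and let $t'$ be the first such step. Until then the appended point stays on the list, and can only move horizontally towards $y^*$. All entries after it have labels above $p$. So at step $t'$, (4) gives $z_m\ge z'+p(y'-y_m)$. As $f_{t'}$ has slopes at least $-p$,
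$$f_{t'}(y^*)\ge z_m-p(y^*-y_m)\ge z'-p(y^*-y').$$
Together with (5), this contradicts the monotonicity of $f_t(y^*)$.

The labels of the selling jumps are therefore distinct, and the same holds for the buying jumps. There are at most $2d$ jumps, so $\rho\ge\bar r-2d^2=d+1$, as required. $\square$

## 4 Wide spreads

We now use the payoff table to make (2) execute a program. Put $J=\lfloor D/2\rfloor$ and $s=b_J$. In this section, $sy$ is subtracted from every function. This does not affect values at $y=0$.

Fix an integer $\bar h\ge1$ with $4\bar h<J$. For $1\le h\le\bar h$, set
$$\mu_h=\frac1{s-b_{4h}},\qquad\nu_h=\frac1{a_{-4h}-s}.$$
These numbers are positive by (1), and increasing in $h$. On functions defined on $\mathbb R_+$, let
$$R^hf(y)=\sup_{0\le y'\le y}\Big\{f(y')-\frac{y-y'}{\mu_h}\Big\},\qquad L^hf(y)=\sup_{y'\ge y}\Big\{f(y')-\frac{y'-y}{\nu_h}\Big\}.$$

We will need the inequality
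$$\mu_{h+1}-\mu_h\ge\nu_{h+1}-\nu_h. \tag{6}$$
Its two sides equal $\psi(s/b_{4h+4})/s$ and $\psi(a_{-4h-4}/s)/s$, where $\psi(x)=(x-1)^{-1}-(u^4x-1)^{-1}$ is decreasing for $x>1$. The first argument is the smaller one, because $s^2=b_0b_{2J}<b_0a_0$.

Consider a machine with a *register* $f$, initially $+\infty$, and a *stack*, initially empty. Both hold functions on $\mathbb R_+$, and each stack entry has a *depth*. The instructions are as follows, for rational $\xi$ and $1\le h\le\bar h$.

| Instruction | Effect |
|---|---|
| CLEAR | $f:=+\infty$ |
| MIN$(j,\xi)$, $j\in\{J,D\}$ | $f:=\min\{f,\ \xi+(b_j-s)y\}$ |
| MAX$(\xi)$ | $f:=\max\{f,\ \xi+(b_1-s)y\}$ |
| SELL$(h)$ | $f:=R^hf$ |
| PUSH$(h)$ | put $L^hf$ on the stack with depth $h$, provided that all depths on the stack exceed $h$ |
| POP | remove the top entry $g$ and set $f:=\min\{f,g\}$ |

We call MIN$(J,\xi)$ a *cut at* $\xi$, since it replaces $f$ by $\min\{f,\xi\}$. The sequence PUSH$(h)$, CLEAR, POP replaces $f$ by $L^hf$.

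**Lemma 4** *Suppose that a program has $\ell$ instructions and ends with an empty stack, and that $K\ge(\ell+3)(D+4)$. Then one can construct in polynomial time a payoff with values in $\mathbb Q\cup\{\pm\infty\}$ for which $v_0(y)-sy$ equals the final register on $\mathbb R_+$.*

**Proof.** We lay out paths in the lattice, called *wires*, and follow them backward in time. Nodes off the wires get payoff $+\infty$. Nodes on wires get payoff $-\infty$ unless stated otherwise. At such a node, (2) applies $T_j$ to the minimum over the children that lie on wires.

A wire *rests* at an even height $j$ if it visits $j$ at even stages and $j+1$ at odd stages. We use three kinds of resting wire.

- The *ground* rests at the even height $H\in\{D+3,D+4\}$. It starts at stage $K$ and carries $-\infty$.
- The register rests at height $0$. It starts at stage $K$ with payoff $+\infty$ and continues to the root.
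- A stack entry of depth $h$ rests at height $-4h$.

These wires are at least three heights apart, so they do not interact.

Negative $y$ can be ignored. Indeed, all functions on the wires will be nondecreasing on $\mathbb R_-$. This property is preserved by minima and maxima, and by $T_j$ when $b_j\le s<a_j$, which covers $-4\bar h\le j\le J$. For such functions and heights, $T_jf$ on $\mathbb R_+$ depends only on $f$ on $\mathbb R_+$. The only finite functions above height $J$ are computed explicitly under MIN below.

Between instructions, a finite register has slopes in $[b_1-s,a_0-s]$ on $\mathbb R_+$, and a finite entry of depth $h$ has slopes in $[b_1-s,a_{-4h}-s]$. Resting therefore changes nothing. Each instruction below starts and ends at an even stage, and preserves these slope bounds.

*CLEAR and MAX.* Give the register's next node at height 1 the payoff $+\infty$ or $\xi$, respectively.

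*SELL.* The register wire climbs to height $4h$ and returns. The buying operators on the way leave its function unchanged, and the selling operators compose to $R^h$.

*PUSH.* A new wire leaves the register, descends to height $-4h$ and rests there, carrying $L^hf$. One register node has the new node at height $-1$ as a child. That child carries $T_{-1}f\ge f$, so the register is unchanged.

*POP.* The top stack wire, carrying $g$, climbs to height $0$ and joins the register. The function $g$ is fixed by every $T_j$ on the way. The node at height $-1$ also has a register node as a child, so it carries a function between $\min\{f,g\}$ and $g$. The next register node takes the minimum of this function and $f$, which is $\min\{f,g\}$.

*MIN.* A new wire leaves the ground and descends to join the register. Its node at height $j\le H-3$ gets payoff $\xi$. Above that node it carries $-\infty$. At heights $3\le i\le j$ it carries $\xi+\min\{b_jy,a_iy\}-sy$, because $b_j<a_0$. On $\mathbb R_+$ this is the required line $g$. Its node at height 2 also has a register node as a child, and as under POP the register becomes $\min\{f,g\}$.

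Each instruction takes at most $H$ stages. The program therefore finishes at a stage later than $H+1$, and all wires lie inside the lattice. The ground then ends, and the register rests until it reaches the root. $\square$

Given a *level* $\theta$ and finitely many disjoint open intervals in $(0,\infty)$, called *gaps*, a *notched function* equals $\theta$ outside the gaps and
$$\theta-\min\Big\{\frac{y-c}{\mu},\frac{c'-y}{\nu}\Big\}$$
on a gap $(c,c')$. The positive pair $(\mu,\nu)$ is the *type* of the gap. The function has *type $h$* if all its gaps have type $(\mu_h,\nu_h)$. Three rules follow directly from the definitions.

1. $R^h$ replaces $\mu$ by $\max\{\mu,\mu_h\}$, and $L^h$ replaces $\nu$ by $\max\{\nu,\nu_h\}$. The gaps and the level do not change.
2. A cut at $\theta-t$, with $t\ge0$, replaces $(c,c')$ by $(c+\mu t,c'-\nu t)$, if the latter is nonempty.
3. If two notched functions have the same level and disjoint gaps, their minimum is notched and has the gaps of both.

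From now on let $\bar h=q+2$. Fix an integer $\kappa$ of polynomial bit size with
$$\kappa\ge2+\frac{\mu_h+\nu_h}{\nu_{h+1}-\nu_h}\qquad(1\le h<\bar h),$$
and put $\delta_i=\kappa^{-i}$.

**Lemma 5** *Let $A\subset\{1,\dots,q\}$, and let $\theta,c,w$ be rationals such that $0<w\le1$, $c+w>1$, and $w\le\delta_i$ for all $i\in A$. There is a program with $O(|A|+1)$ instructions, using depths at most $|A|+1$, that produces the notched function of level $\theta$ and type $|A|+1$ with gaps*
$$\sum_{i\in B}\delta_i+(c,c+w),\qquad B\subset A .$$
*The program can be written down in polynomial time, and it leaves deeper stack entries untouched.*

**Proof.** Let $A=\emptyset$. Apply CLEAR, then MIN$(D,\cdot)$ with the line through $(c+w,\theta)$, then MAX with the line through $(c,\theta)$, and then cut at $\theta$. This gives the single gap $(c,c+w)$, with type $(1/(s-b_1),1/(b_D-s))$. Since $b_1<b_4$ and $b_D\ge a_{-1}>a_{-4}$, applying $L^1R^1$ makes the type 1.

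Now let $h=|A|\ge1$ and $i=\max A$. Write $(\mu,\nu)=(\mu_h,\nu_h)$ and $(\mu',\nu')=(\mu_{h+1},\nu_{h+1})$, and put
$$t=\frac{\delta_i}{\nu'-\nu},\qquad t'=\frac{\delta_i}{\mu'-\mu},\qquad\bar c=c-\mu t,\qquad\bar w=w+\delta_i+(\mu+\nu)t .$$
Then $t'\le t$ by (6). Also $\bar w\le\kappa\delta_i=\delta_{i-1}$ and $\bar c+\bar w>1$. By induction, we can produce the function $f$ for $A\setminus\{i\}$ with parameters $\theta+t$, $\bar c$, $\bar w$.

Next execute PUSH$(h+1)$, a cut at $\theta+t'$, SELL$(h+1)$, POP, and a cut at $\theta$. The result is the minimum of
$$\min\{L^{h+1}f,\ \theta\}\qquad\text{and}\qquad\min\{R^{h+1}\min\{f,\theta+t'\},\ \theta\}.$$
By rules 1 and 2, the gap $(\bar c,\bar c+\bar w)$ of $f$ becomes, in these two functions respectively,
$$(\bar c+\mu t,\ \bar c+\bar w-\nu't)=(c,\ c+w),$$
$$(\bar c+\mu(t-t')+\mu't',\ \bar c+\bar w-\nu t)=(c+\delta_i,\ c+\delta_i+w).$$
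These two intervals are disjoint and lie in the old gap. The other gaps of $f$ are translates of this one and split in the same way. Rule 3 and a final application of $L^{h+1}R^{h+1}$ complete the step. $\square$

**Theorem 6** *There is an absolute constant $C$ with the following properties.*

1. *If $q\ge1$, $D\ge Cq$ and $K\ge CqD$, there is a payoff in $[0,1]$ of polynomial bit size for which $v_0$ has at least $2^q$ convex kinks.*
2. *Let $\Phi$ be a quantified Boolean formula in prenex conjunctive normal form, with $q\ge1$ variables and $q'$ clauses. If $D\ge Cq$ and $K\ge Cq(q+q')D$, one can compute in polynomial time a payoff $X$ in $[0,1]$ and a rational $V$ such that $\pi(X)\ge V$ if and only if $\Phi$ is true.*

**Proof.** For part 1, take $A=\{1,\dots,q\}$, $\theta=0$, $c=2$ and $w=\delta_q$ in Lemma 5. The $2^q$ gaps lie in $[2,3]$, and each contains a convex kink. Apply Lemmas 4 and 2, and rescale.

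For part 2, we may assume that no clause contains both a variable and its negation. Write $\mu,\nu,R,L$ for $\mu_{\bar h},\nu_{\bar h},R^{\bar h},L^{\bar h}$. For $0\le i\le q$ and $\alpha\in\{0,1\}^i$, define
$$t_l=\frac{\delta_l}{\mu+\nu},\qquad\theta_i=-\sum_{l>i}t_l,\qquad y_\alpha=2+\sum_{l\le i}\alpha_l\delta_l+\mu\sum_{l>i}t_l ,$$
where $l$ ranges over $1,\dots,q$. For $\alpha$ of length $i-1$, we have
$$y_{\alpha0}=y_\alpha-\mu t_i,\qquad y_{\alpha1}=y_\alpha+\nu t_i,\qquad\theta_{i-1}=\theta_i-t_i .$$

Call $\alpha\in\{0,1\}^i$ *winning* if $\Phi$ is true when its first $i$ variables are fixed to $\alpha$. Say that $f$ *encodes layer $i$* if $f\le\theta_i$ and, for $\alpha\in\{0,1\}^i$, the equality $f(y_\alpha)=\theta_i$ holds exactly when $\alpha$ is winning.

To *mask* the register $f$ by a notched function $g$ from Lemma 5, execute PUSH$(\bar h)$, the program for $g$, and POP. The result is $\min\{Lf,g\}$. If $f\le\theta$, then $Lf\le\theta$ and $\{Lf=\theta\}=\{f=\theta\}$. So if $g$ has level $\theta$, masking removes exactly the gaps of $g$ from the set $\{f=\theta\}$.

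*The clauses.* Start with $f=0$. For each clause, mask by the notched function of level $0$ whose gaps have width $\delta_q$ and are centered at the points $y_\alpha$, where $\alpha\in\{0,1\}^q$ falsifies the clause. Lemma 5 provides this function, with $A$ the set of variables absent from the clause. Distinct points $y_\alpha$ are at least $\delta_q$ apart, so no other $y_\alpha$ lies in a gap. After the last clause, the register encodes layer $q$.

*The quantifiers.* Suppose that the register encodes layer $i\ge1$. Mask it by the notched function of level $\theta_i$ with gaps $(y_{\alpha0},y_{\alpha1})$, $\alpha\in\{0,1\}^{i-1}$. This is Lemma 5 with $A=\{1,\dots,i-1\}$ and $w=\delta_i$, so the type is $i<\bar h$. The result $g$ still encodes layer $i$.

We claim that
$$Rg(y_\alpha)\le\theta_{i-1},\quad\text{with equality if and only if }\alpha0\text{ is winning.} \tag{7}$$
Consider the expression $g(y')-(y_\alpha-y')/\mu$ on $[0,y_\alpha]$, whose maximum is $Rg(y_\alpha)$. For $y'<y_{\alpha0}$ it is below $\theta_i-t_i$, because $g\le\theta_i$. At $y'=y_{\alpha0}$ it equals $g(y_{\alpha0})-t_i$. For $y_{\alpha0}<y'\le y_\alpha$, we have
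$$\frac{y'-y_{\alpha0}}{\mu_i}>\frac{y'-y_{\alpha0}}{\mu}\qquad\text{and}\qquad\frac{y_{\alpha1}-y'}{\nu_i}>t_i\ge\frac{y'-y_{\alpha0}}{\mu}.$$
The mask then gives $g(y')<\theta_i-(y'-y_{\alpha0})/\mu$, so the expression is again below $\theta_i-t_i$. This proves (7). Symmetrically, $Lg(y_\alpha)\le\theta_{i-1}$, with equality if and only if $\alpha1$ is winning.

If the $i$th quantifier is existential, compute $LRg=\max\{Rg,Lg\}$. If it is universal, compute $\min\{Rg,Lg\}$ by PUSH$(\bar h)$, SELL$(\bar h)$, POP. After a cut at $\theta_{i-1}$, the register encodes layer $i-1$.

*The price.* Once the register encodes layer $0$, apply MIN$(D,\cdot)$ with the line through $(y_\emptyset,\theta_0)$, and call the result $g$. This line has slope $b_D-s>1/\nu$, and $g\le\theta_0$. Hence $g(y')-y'/\nu<\theta_0-y_\emptyset/\nu$ for every $y'\ne y_\emptyset$. The supremum defining $Lg(0)$ is attained, so $Lg(0)\ge\theta_0-y_\emptyset/\nu$ if and only if $g(y_\emptyset)=\theta_0$. This holds exactly when $\Phi$ is true. We finish the program by applying $L$.

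The program has $O(q(q+q'))$ instructions, and its constants have polynomial bit size. Lemmas 4 and 2, followed by rescaling, give $X$ and $V$. $\square$

## 5 The threshold

Fix sequences of rationals $u_K\in(1,2]$ and $\lambda_K\in(0,1)$, computable in time polynomial in $K$, such that
$$\sqrt K\log u_K\to\sigma\in(0,\infty),\qquad\sup_K\lambda_K<1 .$$
An instance of the pricing problem is a payoff table on the $K$-period lattice with these parameters.

**Theorem 7**

1. *If $\lambda_K=O(K^{-1/2})$, the buyer's price can be computed exactly in polynomial time.*
2. *If $\lambda_K\ge K^{-1/2+\varepsilon}$ for some $\varepsilon>0$ and all large $K$, deciding whether $\pi(X)\ge V$ for a given rational $V$ is PSPACE-complete, even for payoffs in $[0,1]$.*
3. *If $\lambda_K\sqrt K\to\infty$, there are payoffs in $[0,1]$ of polynomial bit size for which $v_0$ has $2^{\Omega(\lambda_K\sqrt K)}$ linear pieces.*

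**Proof.** We have
$$D+1=\Big\lceil\log\frac{1+\lambda_K}{1-\lambda_K}\Big/\log u_K\Big\rceil ,$$
which is of order $1+\lambda_K\sqrt K$. In particular, $D=O(\sqrt K)$. Part 1 follows from Theorem 3.

In part 2, membership in PSPACE is Lemma 1. Deciding the truth of a quantified Boolean formula in prenex conjunctive normal form is PSPACE-complete [8]. Since $D=\Omega(K^\varepsilon)$ and $K/D=\Omega(\sqrt K)$, the hypotheses of Theorem 6(2) hold for a $K$ that is polynomial in the size of the formula.

Part 3 follows from Theorem 6(1), with $q$ a small multiple of $D$. $\square$

Part 3 needs no assumption from complexity theory. For a constant cost rate, it shows that the buyer's algorithm of [13] does not have polynomial worst-case running time. Part 1 proves the polynomial bound under Leland's scaling.

## 6 Scenario trees

In [11] and [12], the input is a scenario tree with all its $N$ nodes listed. Fix a rational $\lambda\in(0,1)$. Each stock is traded against cash at $1\pm\lambda$ times its mid price. We assume that the mid prices are positive rationals and admit an equivalent martingale measure. The buyer's price is defined as in (BP), with one liquidation term for each stock.

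**Theorem 8** *On explicitly listed scenario trees, the buyer's price can be computed in polynomial time if there is one stock. With two stocks, deciding whether $\pi(X)\ge V$ is NP-complete.*

**Proof.** *One stock.* Every nonterminal node has a child whose price is no higher than its own, and a child whose price is no lower. So (2) remains valid with the minimum taken over all children, and so does Lemma 1.

A convex kink of a minimum is a convex kink of one of its terms. Each new convex kink of $R_jf$ is the right endpoint of a bounded shadow. Inside that shadow, $f(y)-b_jy$ falls and rises again, so $f$ has a convex kink there, which disappears. Thus $R_j$ does not increase the number of convex kinks, and neither does $L_j$. Exercise adds at most two, at the endpoints of $E_n$. Hence every $v_n$ has at most $2N$ convex kinks and $O(N^2)$ pieces.

*Two stocks.* The problem is in NP, since fixing $e$ leaves a linear program. We reduce from the NP-complete subset sum problem [8]: given positive integers $g_1,\dots,g_q$ and an integer $g$, decide whether some of the $g_i$ sum to $g$. Let $A=\sum_ig_i$ and $c_i=(2i-1)A$.

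The tree has a *spine*, which is a path from the root with zero payoffs, made of $q$ rounds of three nodes each. Round $i$ concerns stock 1 if $i$ is odd and stock 2 if $i$ is even. That stock has ask price 1 at the first node of the round and bid price 1 at the second. All other mid prices on the spine equal 1. The third node of the round is its *test node*.

For $\gamma\in\{-1,0,1\}^2$, let $[\gamma,\xi]$ denote a leaf with bid vector $(1,1)+\lambda\gamma$ and payoff $V+\lambda\xi$. Here $V>0$ is chosen so large that all payoffs are nonnegative. Attach three children to the $i$th test node:

- the leaf $[(1,1),-c_i]$;
- the leaf $[(-1,-1),c_i+g_i]$;
- a node with mid prices $(1,1)$ and payoff $V+\lambda c_i$, which has the leaf $[(1,1),-c_i-g_i]$ as a child.

To the last test node, also attach $[0,0]$, $[\gamma,-z]$ and $[-\gamma,z]$. Here $\gamma$ is the unit vector of the stock of round $q$, and
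$$z=qA+g-\sum_{q-l\text{ odd}}g_l .$$
Give every nonleaf node four more leaves, with its two mid prices multiplied by $(2^{\pm1},2^{\pm1})$ and with a large payoff $M$. These ensure that an equivalent martingale measure exists. Finally, extend all leaves to a common last stage with constant prices and payoffs.

Suppose that the buyer can start with debt $V$. The quantity $x+y^1+y^2$ starts at $-V$, and trading on the spine cannot increase it. Solvency at $[0,0]$ forces the buyer to leave the claim unexercised on the spine and to keep this quantity equal to $-V$. So in round $i$ only the stock of that round is traded. Let $z_i$ be the resulting holding of that stock, with $z_0=0$.

The bid vector is a martingale that lies within the spreads. Exercising at a node is therefore feasible only if the payoff plus the portfolio, valued at the bids, is nonnegative. At a leaf $[\gamma,\xi]$ attached to a test node, this says that $\gamma\cdot y+\xi\ge0$. The first two children of the $i$th test node thus force
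$$c_i\le z_i+z_{i-1}\le c_i+g_i .$$
Exercise at the third child requires $z_i+z_{i-1}\le c_i$. Waiting there requires $z_i+z_{i-1}\ge c_i+g_i$, since trading at that child cannot increase the value of the portfolio at the prices $(1+\lambda,1+\lambda)$. Therefore $z_i+z_{i-1}=c_i+\beta_ig_i$ with $\beta_i\in\{0,1\}$, and
$$z_i=iA+\sum_{l\le i}(-1)^{i-l}\beta_lg_l\ge0 .$$
The leaves at the last test node force $z_q=z$, that is,
$$\sum_{q-l\text{ even}}\beta_lg_l+\sum_{q-l\text{ odd}}(1-\beta_l)g_l=g .$$
So the subset sum instance is solvable.

Conversely, a solution gives bits $\beta_l$ satisfying the last equation. The corresponding holdings $z_i$ can be reached by trading at price 1. They are nonnegative, so they are liquidated at the bids, and the necessary conditions above are also sufficient. The holdings are at most $(q+1)A$, so a number $M$ of polynomial bit size covers the additional leaves. Hence $\pi(X)\ge V$. $\square$

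## 7 Approximate prices and other market models

The lower bounds of Section 4 rely on exponentially small differences in value. The next result shows that high precision is essential to them.

**Proposition 9** *In the binomial model with $0\le X\le1$, the buyer's price can be computed within an additive error $\eta\in(0,1)$ in time polynomial in the input size, $1/\eta$, $1/(u-1)$ and $1/(1-\lambda)$.*

**Proof.** By (3), we have $w_n(0)\ge0$ and
$$w_n(y')\le1+W_j(y')-(1-1/u)\,b_j|y'| .$$
Also $W_j(y')+W_j(y-y')\le W_j(y)$. So trading to $y'$ is worse than trading to $0$ whenever $b_j|y'|>u/(u-1)$.

The function $y'\mapsto w_n(y')+W_j(y-y')$ has Lipschitz constant at most $3a_j$. Restricting $y'$ to the multiples of $\eta/(3Ka_j)$ in the remaining range therefore loses at most $\eta/K$ per stage. These losses add up over the stages, because the operations in (2) are monotone and commute with the addition of constants. The resulting grids have polynomial size. $\square$

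Thus, for a constant cost rate and fixed volatility, a running time polynomial in $1/\eta$ is achievable. One polynomial in $\log(1/\eta)$ is not, unless P = PSPACE, since by Lemma 1 polynomially many digits determine the exact price.

The hardness results carry over to any class of models that contains ours, such as models with interest, more assets or physical delivery. The upper bound of Theorem 3 uses the fact that discounted prices lie on a fixed grid, and we do not claim it for nonzero interest.

Two questions remain open. We have not classified the problem when $\lambda_K\sqrt K$ tends to infinity more slowly than every power of $K$, although Theorem 3 gives quasi-polynomial time when this quantity is polylogarithmic. Our hard payoffs are also specially constructed, and we do not know the complexity of the standard American put under a constant cost rate.
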